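\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\Pro}[1]{\mathbf{P}\left[\,#1\,\right]}
\newcommand{\Ex}[1]{\mathbf{E}\left[\,#1\,\right]}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}

\title{\bf Short Proofs for Distributed Graph Clustering\\ and Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

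\begin{document}
\maketitle

\begin{abstract}
Sun and Zanetti gave two theorems about graphs with a strong cluster-structure:
local sampling sparsifies such a graph without destroying its clusters, and a
few rounds of averaging let the nodes find these clusters.

We give short proofs of both theorems, each for a variant of the original
algorithm. For clustering, a pigeonhole argument and a trace computation show
that a random walk mixes inside its own cluster, and correlated sampling turns
this directly into labels. No eigenvector has to be approximated, and the gap
required for $k$ clusters of relative volume at least $\beta$ drops from
$\omega(k^4\log^2(1/\beta)+\log n)$ to $\omega(\log n)$. For sparsification,
every node divides its degree among a fixed number of random neighbours. This
takes one round, and its analysis needs no concentration bound for degrees,
volumes, or the number of edges.

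\vspace{0.4cm}
\textbf{Keywords:} graph clustering, graph sparsification, distributed
computing, correlated sampling
\end{abstract}

\section{Introduction}

Many large networks consist of groups of nodes that are well connected
internally and only loosely connected to each other. When no single site holds
the whole network, the nodes have to discover these groups by talking to their
neighbours, preferably in few rounds and with little communication. Sun and
Zanetti~\cite{SZ} approached this task with two algorithms, one that removes
most of the edges and one that labels the nodes by cluster. The purpose of this
paper is to obtain both of their theorems by simpler arguments.

\subsection{Structure of Clusters}

Consider an undirected graph $G=(V,E,w)$ with $n$ nodes, $m$ edges and positive
edge weights. Write $d_u\triangleq\sum_v w(u,v)$ for the degree of $u$, and
$\vol(S)\triangleq\sum_{u\in S}d_u$. The conductance of a non-empty set $S$ and
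the $k$-way expansion constant of $G$ are
\[
\phi_G(S)\triangleq\frac{w(S,V\setminus S)}{\vol(S)},
\qquad
\rho(k)\triangleq\min_{\text{partition }A_1,\dots,A_k}\ \max_{1\le i\le k}\phi_G(A_i),
\]
where $w(S,V\setminus S)$ is the weight of the edges leaving $S$. The parts
$S_1,\dots,S_k$ of a partition attaining the minimum are called \emph{optimal
clusters}. Let $0=\lambda_1\le\dots\le\lambda_n\le2$ be the spectrum of the
normalised Laplacian of $G$; we always assume that $\lambda_{k+1}>0$. Following
Peng et al.~\cite{PSZ}, we measure how pronounced the clusters are by the gap
\[
\Upsilon_G(k)\triangleq\frac{\lambda_{k+1}}{\rho(k)}\in(0,\infty].
\]

\subsection{Our Results}

The first result is the sparsification theorem~\cite[Theorem~1.1]{SZ}, with
explicit constants and a single round of communication.

\begin{theorem}\label{thm:sparse}
Let $G$ have optimal clusters $S_1,\dots,S_k$, and let
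$\tau\ge160/\lambda_{k+1}$. Given $\tau$, a distributed algorithm that uses one
round and $O(n\tau\log n)$ words computes a reweighted subgraph $H$ of $G$ with
$O(n\tau\log n)$ edges such that, with probability greater than $0.99$,
\begin{enumerate}
\item $\lambda_{k+1}(\calL_H)\ge\lambda_{k+1}(\calL_G)/10$ and
$\Upsilon_H(k)\ge\Upsilon_G(k)/(4000k)$;
\item $\phi_H(S_i)\le400k\cdot\phi_G(S_i)$ for every $1\le i\le k$.
\end{enumerate}
\end{theorem}

As in~\cite{SZ}, we apply a matrix Chernoff bound on the top $n-k$ eigenspaces
and Markov's inequality to the cuts. Since eigenvalues and conductances in $H$
are normalised by the degrees of $H$, one must also control these degrees. With
our sampling rule, everything needed about them holds deterministically.

The second result is the clustering theorem~\cite[Theorem~1.2]{SZ}, which is
stated there under the stronger assumption
$\Upsilon_G(k)=\omega\left(k^4\log^2(1/\beta)+\log n\right)$.

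\begin{theorem}\label{thm:cluster}
Let $G$ have $k\ge2$ optimal clusters $S_1,\dots,S_k$, each of volume at least
$\beta\vol(V)$, and assume that
\begin{equation}\label{eq:gap}
\Upsilon_G(k)=\omega(\log n).
\end{equation}
A distributed algorithm running for $T=\Theta(\log n/\lambda_{k+1})$ rounds
gives every node $v$ a label $\ell_v$ such that, with probability greater than
$0.99$,
\begin{enumerate}
\item there are distinct labels $\sigma(1),\dots,\sigma(k)$ with
\[
\vol\left(\bigcup_{i=1}^k\{v\in S_i:\ell_v\ne\sigma(i)\}\right)
=O\left(\sqrt{\frac{\log n}{\Upsilon_G(k)}+\frac1n}\right)\vol(V)=o(\vol(V));
\]
\item the nodes exchange
$O\left(T\cdot m\cdot\frac1\beta\log\frac1\beta\right)$ words in total.
\end{enumerate}
\end{theorem}

The analysis in~\cite{SZ} compares the averaging process with a spectral
projection, approximates the bottom eigenvectors by the structure theorem
of~\cite{PSZ}, orthonormalises the approximations, isolates a set of good
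starting nodes, and adds up the errors over all starting nodes. We need none of
these steps. One lemma bounds the total variation distance between a random walk
and the degree distribution of its cluster. A second lemma shows that twice this
distance bounds the probability of a wrong label. Both are proved below from
elementary linear algebra and probability.

Both theorems of~\cite{SZ} assert the existence of an algorithm, and we use this
freedom. We sample neighbours with replacement instead of sampling edges
independently, and we choose a label by taking a maximum instead of testing a
threshold. We make no new guarantee for the original algorithms.

\subsection{Related Work}

The seeding--averaging--query scheme is due to Sun and Zanetti~\cite{SZ17,SZ}.
Becchetti et al.~\cite{BCNPT} had earlier used averaging to detect communities
in almost-regular graphs. These analyses go through the eigenvectors of the
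whole graph.

We look instead at walks confined to one cluster, a standard device in local
clustering. Our estimate of the probability of staying in a cluster is that of
Spielman and Teng~\cite{ST13}. Allen-Zhu et al.~\cite{ALM}, Peng~\cite{Peng},
and Kapralov and Kochetkova~\cite{KK} analyse random walks on clusters that are
assumed to be well connected internally. That assumption is not available here.
We replace it with the inequality underlying the easy direction
$\lambda_k/2\le\rho(k)$ of the higher-order Cheeger inequality~\cite{LOT}.

Correlated sampling goes back to Broder~\cite{Broder} and to Kleinberg and
Tardos~\cite{KT}. The version with exponential random variables,
Lemma~\ref{lem:race}, is known~\cite{AS,DMS}, and we include its proof for
completeness. Hutchcroft et al.~\cite{HRT} use the same coupling to make
neighbouring agents in a network choose a common leader.

Degree-based sparsification was introduced by Spielman and Teng~\cite{ST11}.
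Laenen and Sun~\cite{LS} extend the sparsifier of~\cite{SZ} to dynamic graphs,
showing along the way that all degrees are concentrated, and He et
al.~\cite{HDK} study uniform sampling for well-clustered graphs. Up to scaling,
the rule we use is the neighbour sampling of Sadhanala et al.~\cite{SWT}, who
proposed it for Laplacian smoothing.

\subsection{Organisation}

Section~\ref{sec:pre} fixes the notation and the model.
Section~\ref{sec:sparse} proves Theorem~\ref{thm:sparse}, and
Section~\ref{sec:cluster} proves Theorem~\ref{thm:cluster}. The two proofs are
independent.

\section{Preliminaries}\label{sec:pre}

Graphs have no isolated nodes, and logarithms are natural. With $\mat A$ the
weighted adjacency matrix and $\mat D$ the diagonal matrix of degrees, the
normalised Laplacian is
$\calL_G\triangleq\mat I-\mat D^{-1/2}\mat A\mat D^{-1/2}$. For $x\in\R^V$, put
\[
Q_G(x)\triangleq\sum_{\{u,v\}\in E}w(u,v)(x_u-x_v)^2,
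\qquad
\|x\|_G^2\triangleq\sum_{u\in V}d_ux_u^2 .
\]
If $y=\mat D^{1/2}x$, then $Q_G(x)=y^\intercal\calL_Gy$ and
$\|x\|_G^2=y^\intercal y$. The Courant--Fischer theorem therefore reads
\begin{equation}\label{eq:CF}
\lambda_{k+1}(\calL_G)=\max_{\dim W=n-k}\ \min_{x\in W\setminus\{0\}}
\frac{Q_G(x)}{\|x\|_G^2}.
\end{equation}
Quantities that carry no graph in their notation refer to $G$.

We write $\|\cdot\|_F$ for the Frobenius norm. The total variation distance of
two distributions on $V$ is
$\dtv(p,p')\triangleq\sum_u\max\{p'(u)-p(u),0\}$. The degree distribution
$\pi_S$ of a set $S$ gives mass $d_u/\vol(S)$ to each $u\in S$.

The model is that of~\cite{SZ}. In each synchronous round a node may send
messages to its neighbours, and a word holds a real number or the name of a
node. As there, the nodes know $n$ and $\tau$ in the first algorithm, and
$\beta$, $\vol(V)$ and $T$ in the second.

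\section{Cluster-Preserving Sparsifiers}\label{sec:sparse}

The idea of this section is to let every node spend exactly its own degree on
the edges it samples. No degree can then decrease, which is all that
conductances require. A degree may increase considerably, but
inequality~\eqref{eq:norm} shows that this does no harm to $\lambda_{k+1}$.

\subsection{Algorithm Description}

Let $q\triangleq\lceil\tau\log n\rceil$. Every node $u$ draws $q$ neighbours
independently and with replacement, choosing $v$ with probability $w(u,v)/d_u$.
We call each resulting ordered pair $(u,v)$ a \emph{sample}. Starting from the
empty graph on $V$, we form $H$ by adding $d_u/q$ to the weight of $\{u,v\}$ for
every sample $(u,v)$.

One round suffices, in which $u$ tells each sampled neighbour how much weight it
has added. The numbers of edges and of messages are at most
$nq=O(n\tau\log n)$.

\subsection{Analysis of the Algorithm}

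We use the lower tail of the matrix Chernoff bound, written for quadratic forms.
It is the case $\delta=1/2$ of the cited theorem, since
$\sqrt{2/\mathrm e}\le\mathrm e^{-1/8}$.

\begin{lemma}[{\cite[Theorem~1.1]{Tropp}}]\label{lem:chernoff}
Let $X_1,\dots,X_N$ be independent random quadratic forms on a Euclidean space
$(W,\|\cdot\|)$ of dimension at most $n$. Suppose that
$0\le X_j(x)\le R\|x\|^2$ and $\sum_j\Ex{X_j(x)}\ge\mu\|x\|^2$ for all $x\in W$.
Then, with probability at least $1-n\mathrm e^{-\mu/(8R)}$, we have
$\sum_jX_j(x)\ge\frac\mu2\|x\|^2$ for all $x\in W$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Write $\lambda=\lambda_{k+1}(\calL_G)$. Let $W$ attain the maximum
in~\eqref{eq:CF}, and equip it with the norm $\|\cdot\|_G$. If the $j$th of the
$nq$ samples is $(u,v)$, define
\[
X_j(x)\triangleq\min\{d_u,d_v\}\,(x_u-x_v)^2 .
\]
These forms are independent, and $0\le X_j(x)\le2\|x\|_G^2$ because
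$(x_u-x_v)^2\le2x_u^2+2x_v^2$. For $x\in W$,
\[
\sum_j\Ex{X_j(x)}
=q\sum_{\{u,v\}\in E}w(u,v)\left(\frac1{d_u}+\frac1{d_v}\right)
\min\{d_u,d_v\}(x_u-x_v)^2
\ge q\,Q_G(x)\ge q\lambda\|x\|_G^2 .
\]
Moreover, $\sum_jX_j(x)\le q\,Q_H(x)$ and $q\lambda\ge160\log n$. By
Lemma~\ref{lem:chernoff}, with probability at least $1-n^{-9}$,
\begin{equation}\label{eq:energy}
Q_H(x)\ge\frac\lambda2\|x\|_G^2\qquad\text{for all }x\in W.
\end{equation}
Whatever the samples are, the inequality $x_v^2\le2x_u^2+2(x_u-x_v)^2$ gives
\begin{equation}\label{eq:norm}
\|x\|_H^2\le\sum_{\text{samples }(u,v)}\frac{d_u}q\left(x_u^2+x_v^2\right)
\le3\|x\|_G^2+2Q_H(x).
\end{equation}
As $\lambda\le2$, these two bounds yield
$\|x\|_H^2\le(6/\lambda+2)Q_H(x)\le(10/\lambda)Q_H(x)$ on $W$.
Applying~\eqref{eq:CF} to $H$, we obtain $\lambda_{k+1}(\calL_H)\ge\lambda/10$.

We turn to the conductances. An edge $\{u,v\}$ leaving $S_i$ has expected weight
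$2w(u,v)$ in $H$, and $\vol_H(S_i)\ge\vol_G(S_i)$ always. Hence
$\Ex{\phi_H(S_i)}\le2\phi_G(S_i)$. By Markov's inequality and the union bound,
with probability at least $1-1/200$ we have $\phi_H(S_i)\le400k\,\phi_G(S_i)$
for all $i$, and thus $\rho_H(k)\le400k\,\rho_G(k)$.

Together the two events give $\Upsilon_H(k)\ge\Upsilon_G(k)/(4000k)$. The
probability that either fails is at most $2^{-9}+1/200<0.01$.
\end{proof}

\section{Distributed Graph Clustering}\label{sec:cluster}

In this section every cluster implicitly elects one of its nodes as a leader,
and almost all of the cluster learns the leader's name by averaging.

\subsection{Algorithm}

We keep the three steps of~\cite{SZ} and their names.

\medskip\noindent
\textbf{The \textsc{Seeding} step:} Let
$\bar s\triangleq\frac1\beta\log\frac{400}\beta$. Every node $u$ draws an
independent exponential random variable $Z_u$ of mean $1$, and becomes
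\emph{active} if
\[
Z_u\le\bar s\cdot d_u/\vol(V).
\]
An active node $u$ starts a vector $x^{(0,u)}$, equal to $1/Z_u$ at $u$ and to
$0$ elsewhere.

\medskip\noindent
\textbf{The \textsc{Averaging} step:} In rounds $t=1,\dots,T$, every node $v$
sends its non-zero values to its neighbours, each tagged with the name of its
active node $u$, and then computes
\begin{equation}\label{eq:update}
x^{(t,u)}(v)=\frac12x^{(t-1,u)}(v)
+\frac12\sum_{v'}\frac{w(v,v')}{d_v}\,x^{(t-1,u)}(v').
\end{equation}

\medskip\noindent
\textbf{The \textsc{Query} step:} The label $\ell_v$ is the active node $u$ for
which $x^{(T,u)}(v)$ is largest. A node holding no non-zero value takes its own
name.

\begin{remark}
Some change to the query rule printed in~\cite[(4.2)]{SZ} is necessary. That
rule tests whether a quantity with ideal value $1/\vol(S_i)$ is at least
$1/(2\beta\vol(V))$, so it misses clusters of volume above $2\beta\vol(V)$. For
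three disjoint cliques on $r$, $2r$ and $2r$ nodes, with $r$ large and
$\beta=1/10$, most nodes receive no label. Taking a maximum avoids the need to
estimate $\vol(S_i)$.
\end{remark}

\subsection{Analysis of the Algorithm}

Let $\mat P\triangleq\frac12(\mat I+\mat D^{-1}\mat A)$, and let
$p_v\triangleq\mat P^T(v,\cdot)$ be the distribution of the lazy random walk
from $v$ after $T$ steps. Each round of~\eqref{eq:update} multiplies by
$\mat P$, so
\begin{equation}\label{eq:value}
x^{(T,u)}(v)=p_v(u)/Z_u .
\end{equation}
If $p_v$ were equal to $\pi_{S_i}$ for all $v\in S_i$, then all of $S_i$ would
choose the same label. We show that the two distributions are close on average,
and that close distributions usually lead to the same choice.

Write $\lambda\triangleq\lambda_{k+1}$ and $\varphi\triangleq\rho(k)$.
By~\eqref{eq:gap} we may assume that $\varphi<\lambda/2$. Take any integer
$T\ge4\log n/\lambda$ with $T=O(\log n/\lambda)$, and set
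\[
\epsilon\triangleq\sqrt{T\varphi+1/n}.
\]

\begin{lemma}\label{lem:mix}
For every $1\le i\le k$,
\[
\sum_{v\in S_i}d_v\cdot\dtv(p_v,\pi_{S_i})\le\epsilon\vol(S_i).
\]
\end{lemma}

\begin{proof}
Let $\calL_i$ be the principal submatrix of $\calL_G$ indexed by $S_i$; its
eigenvalues lie in $[0,2]$. Let $\mat B$ be the block-diagonal matrix with
blocks $\calL_1,\dots,\calL_k$, and let $y=\mat D^{1/2}x$. An edge inside a
cluster contributes equally to $y^\intercal\calL_Gy$ and to
$y^\intercal\mat By$. An edge $\{u,v\}$ between clusters contributes
$w(u,v)(x_u-x_v)^2$ to the former and $w(u,v)(x_u^2+x_v^2)$ to the latter. Hence
\[
\calL_G\preceq2\mat B,
\]
and so $\mat B$ has at most $k$ eigenvalues below $\lambda/2$. Each of the $k$
blocks has at least one, because the unit vector $\chi_i\in\R^{S_i}$ with
entries $\sqrt{d_u/\vol(S_i)}$ satisfies
$\chi_i^\intercal\calL_i\chi_i=\phi_G(S_i)\le\varphi<\lambda/2$. Therefore
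\emph{every block has exactly one eigenvalue below $\lambda/2$}.

Now fix $i$, and let $\mat M\triangleq(\mat I-\calL_i/2)^T$. By what we have just
shown,
\[
\tr\mat M^2\le1+n(1-\lambda/4)^{2T}\le1+n\mathrm e^{-\lambda T/2}\le1+1/n .
\]
Bernoulli's inequality gives $\mat M\succeq\mat I-T\calL_i/2$, so
$\chi_i^\intercal\mat M\chi_i\ge1-T\varphi/2$. Consequently,
\begin{equation}\label{eq:frob}
\left\|\chi_i\chi_i^\intercal-\mat M\right\|_F^2
=1-2\chi_i^\intercal\mat M\chi_i+\tr\mat M^2\le\epsilon^2 .
\end{equation}

The matrix $\mat I-\calL_G/2=\mat D^{1/2}\mat P\mat D^{-1/2}$ has non-negative
entries. An entry of its $T$th power is thus a sum of non-negative terms indexed
by walks, and $\mat M$ retains the walks that stay in $S_i$. For $u,v\in S_i$ we
therefore have
\[
d_v\,p_v(u)\ge\sqrt{d_ud_v}\;\mat M(v,u),
\qquad\text{while}\qquad
d_v\,\pi_{S_i}(u)=\sqrt{d_ud_v}\;\chi_i(v)\chi_i(u).
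\]
Since $\pi_{S_i}$ vanishes outside $S_i$, it follows that
\[
\sum_{v\in S_i}d_v\cdot\dtv(p_v,\pi_{S_i})
\le\sum_{u,v\in S_i}\sqrt{d_ud_v}\,\bigl|\chi_i(v)\chi_i(u)-\mat M(v,u)\bigr|
\le\vol(S_i)\cdot\epsilon,
\]
by the Cauchy--Schwarz inequality and~\eqref{eq:frob}.
\end{proof}

For a distribution $p$ on $V$, let $\win(p)$ be the node that maximises
$p(u)/Z_u$ among \emph{all} $u\in V$, active or not. It is almost surely unique,
and it lies in the support of $p$.

\begin{lemma}[see~\cite{AS,DMS}]\label{lem:race}
Any two distributions $p,p'$ on $V$ satisfy
\[
\Pro{\win(p)\ne\win(p')}\le2\,\dtv(p,p').
\]
\end{lemma}

\begin{proof}
Let $\delta=\dtv(p,p')$. The pointwise minimum $a$ and maximum $b$ of $p$ and
$p'$ have total mass $1-\delta$ and $1+\delta$. For $u$ with $a(u)>0$, consider
the event that $a(u)/Z_u>b(v)/Z_v$ for all $v\ne u$. It implies
$\win(p)=\win(p')=u$, so these events are disjoint. Among independent
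exponential variables, each is the smallest with probability proportional to its
rate. The event for $u$ hence has probability
\[
\frac{a(u)}{a(u)+\sum_{v\ne u}b(v)}\ge\frac{a(u)}{1+\delta}.
\]
Summing over $u$ gives
$\Pro{\win(p)=\win(p')}\ge(1-\delta)/(1+\delta)\ge1-2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cluster}]
Let $\sigma(i)\triangleq\win(\pi_{S_i})$. This is the node of $S_i$ with the
smallest ratio $Z_u/d_u$, so $\sigma(1),\dots,\sigma(k)$ are distinct. Define
\[
U\triangleq\bigcup_{i=1}^k\{v\in S_i:\win(p_v)\ne\sigma(i)\}.
\]
Each of the following three events fails with probability at most $1/400$.
\begin{enumerate}
\item[(a)] \emph{$\vol(U)\le800\,\epsilon\vol(V)$.} Lemmas~\ref{lem:mix}
and~\ref{lem:race} give $\Ex{\vol(U)}\le2\epsilon\vol(V)$, and Markov's
inequality applies.
\item[(b)] \emph{Every $\sigma(i)$ is active.} If $\sigma(i)$ is inactive, then
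so is every node of $S_i$. This has probability
$\exp(-\bar s\vol(S_i)/\vol(V))\le\beta/400$, and there are $k\le1/\beta$
clusters.
\item[(c)] \emph{At most $400\bar s$ nodes are active.} Node $u$ is active with
probability at most $\bar s\,d_u/\vol(V)$, and Markov's inequality applies
again.
\end{enumerate}
All three therefore hold with probability greater than $0.99$. Suppose that they
do.

If $v\in S_i\setminus U$, then $\sigma(i)$ maximises $p_v(u)/Z_u$ over all
nodes, and it is active by~(b). Hence $\ell_v=\sigma(i)$ by~\eqref{eq:value}.
The first statement now follows from~(a), because
$T\varphi=O(\log n/\Upsilon_G(k))$.

By~(c), every edge carries $O(\bar s)$ words in each round. As $\beta\le1/2$, we
have $\bar s=O\left(\frac1\beta\log\frac1\beta\right)$, which proves the second
statement.
\end{proof}

\begin{remark}
The proof never uses the optimality of the clusters. It only needs
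$\lambda\le\lambda_{k+1}$ and $\max_i\phi_G(S_i)\le\varphi<\lambda/2$. If
$\Upsilon_G(k)=\omega(k\log n)$, it therefore applies to the sparsifier $H$ and
the original clusters $S_1,\dots,S_k$, with parameters $\lambda_{k+1}/10$,
$400k\rho(k)$ and $\beta/2$. Indeed, $\vol_H(S)\ge\vol_G(S)$ for every set $S$,
and $\vol_H(V)\le2\vol_G(V)$. The same two inequalities show that, with
probability greater than $0.98$, clustering $H$ misclassifies only an $o(1)$
fraction of the volume of $G$.
\end{remark}

\end{document}
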